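# Exact Learning of DNF from Natural Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that DNF formulas can be learned exactly, and quickly, in two natural settings where counterexamples to equivalence queries are not chosen by an unrestricted adversary. In the first, the teacher returns a counterexample whose length, as a binary number, is within a constant factor of the shortest possible. Here DNF is learnable in polynomial time from equivalence queries alone. It follows that DNF is efficiently Probably Exactly Correct (PExact) learnable under every power-law distribution with exponent greater than 1. The same holds, with proper hypotheses, for the larger class of majorities of terms. In the second setting, counterexamples are uniformly random and membership queries are allowed. Here $s$-term DNF over $n$ variables is exactly learnable in time $\mathrm{poly}(n)\cdot s^{O(\log\log(n+s))}$, and the output is a depth-three circuit of polynomial size. No unproven assumption is used.

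## 1 Introduction

Suppose that a device computes an unknown Boolean function $f$ of $n$ bits. We know that $f$ has a DNF with $s$ terms, and we want a small circuit that agrees with $f$ everywhere. We may submit candidate circuits to a tester, which reports an input on which the candidate fails. The tester is not malicious: it reports a random failure, or a short one. Can the circuit be found efficiently?

A circuit design question of this kind motivated Bshouty, Jackson, and Tamon [11] to study the PExact model, introduced in [8], in which counterexamples are drawn from a distribution. They showed that *monotone* DNF is efficiently learnable in this model under one specially constructed distribution. Their result does not cover general DNF or natural distributions.

Some restriction on the distribution is needed, since Gavinsky and Owshanko [16] proved that distribution-free PExact learning is equivalent to Angluin's Exact learning [2]. In the Exact model, the fastest published algorithms we know of take time $2^{O(n^{1/3}\log s\log n)}$ [22] or, with membership queries, $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt s)}$ [1]. Under plausible hardness assumptions no polynomial-time algorithm exists, even with membership queries [13, 4].

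Other work on benign counterexamples does not settle the question. The general results of Angluin and Dohrn [3] and of Braverman *et al.* [7] bound the number of queries but not the running time. The boosters of [10, 17] start from a distribution-free PAC learner, and no efficient one is known for DNF. Jackson's Harmonic Sieve [20] learns DNF with membership queries under the uniform distribution in time polynomial in $n$, $s$, and $1/\epsilon$, but exactness requires $\epsilon<2^{-n}$. For finite automata, on the other hand, Ibarra and Jiang [19] showed that lexicographically first counterexamples do make efficient learning possible.

In this paper we give two positive answers for general DNF. First, we read inputs as binary numbers and suppose that each counterexample is at most a constant factor longer than the shortest one. We show that DNF is then learnable in polynomial time, without membership queries (Theorem 3). Hence DNF is efficiently PExact learnable under the Zipf distribution $D(x)\propto(x+1)^{-a}$ for every $a>1$, and even under an unknown distribution with polynomial decay (Theorem 4). Extending this to $a=1$ would solve the open problem of learning DNF from uniform random examples.

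Next, we turn to the uniform distribution, where we allow membership queries, as the Harmonic Sieve does. We show that polynomial-size DNF is exactly learnable in time $n^{O(\log\log n)}$ (Theorem 8). The time is polynomial for $s=n^{O(1/\log\log n)}$. By comparison, the algorithm of [1] for adversarial counterexamples is polynomial up to about $\log^2 n$ terms. Figure 1 summarizes the results.

| Counterexamples | Membership queries | Class | Time | Source |
|---|---|---|---|---|
| adversarial | no | DNF | $2^{O(n^{1/3}\log s\log n)}$ | [22] |
| adversarial | yes | DNF | $\mathrm{poly}(n)\,2^{\tilde O(\sqrt s)}$ | [1] |
| one constructed distribution | no | monotone DNF | $\mathrm{poly}(n,s)$ | [11] |
| nearly shortest, or power law | no | DNF | $\mathrm{poly}(n,s)$ | Theorems 3, 4 |
| uniform | yes | DNF | $\mathrm{poly}(n)\,s^{O(\log\log(n+s))}$ | Theorem 8 |

Figure 1: Summary of results on exact learning of DNF.

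Both algorithms make the teacher solve search problems, by querying an accurate hypothesis that has been deliberately altered. The closest precedent is the work of Bshouty, Cleve, Gavaldà, Kannan, and Tamon [9]. They learn circuits with an NP oracle and use subset and superset queries to simulate that oracle. We have no such queries, and our hypotheses use only the $n$ variables of $f$. The teacher can therefore search only a small space, whose size depends on how much has already been learned. Most of our work goes into showing that, for DNF, this space is always large enough for the next step. The final hypotheses are circuits of depth two or three and need not be DNF formulas.

## 2 Preliminaries

The instance space is $\{0,1\}^n$, with uniform measure $\mu$, and $[n]=\{1,\dots,n\}$. Logarithms are base 2. We identify a Boolean function with its set of satisfying assignments, so $h\oplus f$ is the set of counterexamples to a hypothesis $h$. We write $\mathrm{err}(h)=\mu(h\oplus f)$. The point $x$ with its $i$th bit flipped is $x^{\oplus i}$.

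A *term* is a conjunction of literals, possibly empty. A *term polynomial* is an integer linear combination of terms, and its *weight* is the sum of the absolute values of its coefficients. It *represents* $f$ if it is at least $1$ where $f$ is true and at most $-1$ where $f$ is false. In that case $f$ is a *majority of terms* of that weight. A DNF $T_1\vee\dots\vee T_s$ is represented by $2\sum_iT_i-1$, which has weight $2s+1$. A product of terms is a term or zero. So if $q$ and $q'$ represent $h$ and $h'$, then the term polynomial $-qq'$ represents $h\oplus h'$.

An *equivalence query* presents a circuit $h$ over the same $n$ variables as $f$. The teacher answers "yes" if $h\equiv f$, and otherwise returns a counterexample. A *membership query* asks for $f(x)$ at a chosen point $x$. We assume that the learner is given a bound on the size of $f$. The usual doubling argument removes this assumption.

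**Definition 1** (*PExact learnable* [8, 11]) Let $D$ be a distribution with full support, and let the teacher draw each counterexample independently from $D$ conditioned on $h\oplus f$. An algorithm *PExact learns* a class under $D$ if, for every target $f$ in the class and every $\delta>0$, it outputs $h\equiv f$ with probability at least $1-\delta$.

We also read $x$ as the integer $\sum_i x_i2^{i-1}$. Its *length* $\mathrm{len}(x)$ is the largest $i$ with $x_i=1$, and $\mathrm{len}(0)=0$. Let $X_j$ be the set of points of length exactly $j$, and $Q_j$ the set of points of length at most $j$. Both sets are terms.

**Definition 2** (*Short counterexamples*) For an integer $c\ge1$, a teacher is *$c$-short* if every counterexample it returns has length at most $c(\ell+1)$, where $\ell$ is the least length of a counterexample to the hypothesis queried. Subject to this, the teacher may be adversarial.

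The following example shows the basic way in which such a teacher can be used.

**Example 1** Suppose that the teacher always returns the smallest counterexample, and that its answer to $h$ has length greater than $b$. Then $h$ is correct on $Q_b$. Let $A\subseteq Q_b$ be any set recognized by a small circuit, and query $h\oplus A$. The answer lies in $Q_b$ exactly when $A$ is nonempty. Thus the teacher has solved a satisfiability problem on $b$ variables. An unrestricted adversary could simply have repeated its previous counterexample.

## 3 Short Counterexamples and Power Laws

In this section we learn majorities of terms from a $c$-short teacher. While we work on points of length $j$, this teacher can search over only about $j/c$ bits. Our first lemma therefore replaces the terms of $f$ by terms with descriptions of about that length. Splitting the variables into blocks to trade degree against weight is an idea used by Klivans and Servedio [23].

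We need the following consequence of a result of Buhrman, Cleve, de Wolf, and Zalka [12]. There is an integer constant $\kappa\ge1$ such that, whenever $2\le u\le m$, some real multilinear polynomial of degree at most $\kappa\sqrt{mu}$ is within $2^{-u}$ of the AND of $m$ bits at every point of $\{0,1\}^m$.

**Lemma 1** *Let $c\ge1$ and $W\ge2$ be integers. There are $\Delta=O(c\log W)$ and $\gamma=W^{-O(c\log 2c)}$ with the following property. For every $j$ one can list, in time $\mathrm{poly}(j,1/\gamma)$, a family $\mathcal S_j$ of at most $1/\gamma$ subsets of $[j]$, each of size at most $j/(2c)+\Delta$. For every majority of terms $f$ over $x_1,\dots,x_j$ of weight at most $W$, there is a distribution over signed terms $\phi=\pm T$, each with its variables inside a member of $\mathcal S_j$, such that*
$$(2f(x)-1)\,\mathbf E[\phi(x)]\ \ge\ \gamma\qquad\text{for all }x.$$

**Proof** Let $u=\lceil\log 2W\rceil$, $m=(2c\kappa)^2u$, and $\Delta=\kappa\sqrt{mu}=m/(2c)$. Let $q$ be the approximator of AND for these values of $m$ and $u$. Since $|q|\le2$ on the cube, Möbius inversion shows that each coefficient of $q$ has absolute value at most $2^{\Delta+1}$. The number of subsets of $[m]$ of size at most $\Delta$ is at most $(em/\Delta)^\Delta=(2ec)^\Delta$.

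Partition $[j]$ into $m$ blocks, possibly empty, each of size at most $\lceil j/m\rceil$. Let $\mathcal S_j$ consist of all unions of at most $\Delta$ blocks. Each such union has size at most $j/(2c)+\Delta$.

A term $T$ is the AND of its parts $T^1,\dots,T^m$ in the $m$ blocks. So $q(T^1,\dots,T^m)$ is within $1/(2W)$ of $T$ everywhere. Each of its monomials is a term whose variables lie in a member of $\mathcal S_j$.

Make this substitution for every term in the representation of $f$. The value of the representation changes by at most $1/2$, so it keeps its sign and has absolute value at least $1/2$. The absolute values of the new coefficients sum to at most $W2^{\Delta+1}(2ec)^\Delta$. Normalizing them gives the required distribution, with $1/\gamma=\lceil W2^{\Delta+2}(2ec)^\Delta\rceil$. $\square$

A *search question of size $b$* presents a term polynomial $q$ over $b$ variables and asks whether $q$ is positive anywhere. Let
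$$b_j=\max\{0,\lceil j/c\rceil-2\}.$$

The next lemma gives a learner for points of length at most $j$ that needs only questions of size $b_j$. It uses the perturbed-leader method of Kalai and Vempala [21], with a perturbation that is linear in a short description of the expert, as in [15]. The stability step is the isolation argument of [25].

**Lemma 2** *For each $0\le j\le n$ and $\delta>0$ there is a randomized procedure $L_j$ that alternately proposes a majority of terms and receives a counterexample to it from $Q_j$. While computing a hypothesis it may ask search questions of size $b_j$, and it asks none if $b_j=0$. Suppose that $f$ has weight at most $W$ and that all questions are answered correctly. Then, however the counterexamples are chosen, with probability at least $1-\delta$:*

- *$L_j$ receives $O(n^2/\gamma^2)$ counterexamples; and*
- *its total running time, and the weights of its hypotheses and questions, are polynomial in $n$, $1/\gamma$, and $\log(1/\delta)$.*

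**Proof** On $Q_j$ the target is a majority of terms over $x_1,\dots,x_j$ of weight at most $W$, so Lemma 1 applies. Encode a signed term by a string $\alpha$ of $B=2j+1$ bits, with one bit for the sign and one for the presence of each literal. Write $\phi_\alpha$ for the resulting function. Let $\mathcal A$ be the set of codes whose variables lie inside a member of $\mathcal S_j$.

Suppose that counterexamples $x^1,\dots,x^t$ have been received. Put
$$g_i(\alpha)=(2f(x^i)-1)\,\phi_\alpha(x^i)\in\{-1,0,1\}.$$
Let $R=\lceil40B/\gamma\rceil$. For $r\in[R]^B$, let $\alpha_t(r)$ be the lexicographically first maximizer over $\mathcal A$ of the *score* $\sum_{i\le t}g_i(\alpha)+\langle r,\alpha\rangle$.

The procedure draws $m'$ fresh uniform vectors $r$ and proposes the hypothesis represented by $2\sum_r\phi_{\alpha_t(r)}-1$. Let $\tau=\lfloor 2RB/\gamma\rfloor+1$ and $m'=O(\gamma^{-2}(n+\log(\tau/\delta)))$. By Hoeffding's inequality, with probability at least $1-\delta$ the following holds for each of the first $\tau$ hypotheses: at every $x$, the sample average of $\phi_{\alpha_t(r)}(x)$ is within $\gamma/4$ of its expectation over $r$. Assume this event.

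Suppose that $\tau$ counterexamples are received. Each $x^t$ is misclassified by the preceding hypothesis, so
$$\mathbf E_r[g_t(\alpha_{t-1}(r))]\le\gamma/4. \tag{1}$$

Fix this sequence of counterexamples. For every $r$, the maximum score starts at no more than $RB$ and increases by at most $g_t(\alpha_t(r))$ at step $t$. By Lemma 1 it ends at no less than $\gamma\tau$. Therefore
$$\sum_{t\le\tau}g_t(\alpha_t(r))\ge\gamma\tau-RB. \tag{2}$$

Next we bound the probability that $\alpha_{t-1}(r)$ and $\alpha_t(r)$ differ in a given coordinate $i$. We may assume that both values of this coordinate occur in $\mathcal A$. Fix all of $r$ except $r_i$. Let $\theta$ be the best score at time $t-1$ among codes with $\alpha_i=1$, minus the best score among codes with $\alpha_i=0$. Then $\theta$ equals $r_i$ plus a constant, and step $t$ changes this difference by at most 2. So coordinate $i$ can change only if $|\theta|\le2$, which holds for at most five values of $r_i$.

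It follows that $\Pr_r[\alpha_{t-1}(r)\ne\alpha_t(r)]\le5B/R\le\gamma/8$. With (1), this gives $\mathbf E_r[g_t(\alpha_t(r))]\le\gamma/2$. Now (2) gives $\tau\le2RB/\gamma$, a contradiction.

It remains to compute $\alpha_t(r)$. Try both signs and every member of $\mathcal S_j$. This leaves at most $j/c+2\Delta\le b_j+2\Delta+2$ undetermined bits. Try all settings of up to $2\Delta+2$ of them, so that at most $b_j$ remain. A term accepts $x^i$ exactly when the bits of all the literals violated by $x^i$ are 0. Hence the score is a term polynomial in the remaining bits, of weight at most $\tau+RB$. Binary search using search questions finds its maximum, and fixing the bits one at a time finds its first maximizer. $\square$

We now run these learners together, and obtain the answers for each one from the part of the space handled by the earlier ones.

**Theorem 3** *Majorities of terms of weight at most $W$ are exactly learnable, with probability at least $1-\delta$, from equivalence queries to any $c$-short teacher in time*
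$$\mathrm{poly}(n,\log(1/\delta))\cdot W^{O(c\log 2c)}.$$
*Every hypothesis is a majority of terms whose weight obeys the same bound. In particular, for each constant $c$, DNF is learnable in polynomial time from a $c$-short teacher.*

**Proof** Consider the algorithm of Figure 2. At any time, each $L_j$ either has a current hypothesis or is *waiting* for the answer to a search question.

---

**Input:** A $c$-short teacher for $f$, weight bound $W$, confidence $\delta$.

**Output:** The first hypothesis to which the teacher answers "yes".

1. Start $L_0,\dots,L_n$, each with failure probability $\delta/(n+1)$.
2. Let $j$ be least such that $L_j$ is waiting, or $j=n+1$ if none is.
3. Let $h$ agree on $X_i$ with the hypothesis of $L_i$ for each $i<j$, and be false elsewhere.
4. Query $h$, obtaining $x$. If $\mathrm{len}(x)<j$, give $x$ to $L_{\mathrm{len}(x)}$ and go to line 2.
5. Let $q$ be the question of $L_j$, let $b=b_j$, and let $A=\{z\in Q_b: q(z_1,\dots,z_b)>0\}$.
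6. Query $h\oplus A$, obtaining $x'$.
   - If $\mathrm{len}(x')\le b$, answer "yes" to $L_j$.
   - If $b<\mathrm{len}(x')<j$, give $x'$ to $L_{\mathrm{len}(x')}$.
   - If $\mathrm{len}(x')\ge j$, answer "no" to $L_j$.
7. Go to line 2.

Figure 2: An algorithm for learning from short counterexamples.

---

Suppose that line 5 is reached. Then $j\le n$ and $L_j$ is waiting, so $b\ge1$ and $c(b+1)<j$. Consequently, whenever the teacher returns a point of length at least $j$, the hypothesis queried is correct on all of $Q_b$. This applies to $h$, because of the test at line 4. Hence the counterexamples to $h\oplus A$ inside $Q_b$ are exactly the points of $A$.

In the first case of line 6, $x'\in A$, so "yes" is the right answer. In the third case, $h\oplus A$ is correct on $Q_b$, so $A$ is empty and "no" is right. In the second case, $x'\notin A$, so $x'$ is a counterexample to $h$ and therefore to the hypothesis of the learner that receives it. The point handed over at line 4 is likewise a counterexample for its learner.

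Thus every pass that does not end the algorithm delivers a correct answer or a true counterexample. By Lemma 2, with probability at least $1-\delta$ the learners can absorb only $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$ of these. So the teacher says "yes" within that many passes.

Finally, let $q_i$ represent the hypothesis of $L_i$. Then $\sum_{i<j}X_iq_i-\sum_{i\ge j}X_i$ represents $h$, and $2Q_b\,q-1$ represents $A$. The negated product of these represents $h\oplus A$. All three have weight within the stated bound. $\square$

We say that a distribution $D$ has *polynomial decay*, with constants $a_1,a_2>0$ and $C\ge1$, if for all $x$,
$$D(x)\ge (x+1)^{-a_1}/C\qquad\text{and}\qquad D(\{y:y\ge x\})\le C(x+1)^{-a_2}.$$
The Zipf distribution $Z_a(x)\propto(x+1)^{-a}$ with $a>1$ satisfies this for every $n$, with $a_1=a$, $a_2=a-1$, and $C=a/(a-1)$.

**Theorem 4** *Fix $a_1$, $a_2$, and $C$. A single polynomial-time algorithm, using no membership queries, properly PExact learns majorities of terms under every distribution that has polynomial decay with these constants. In particular, DNF is PExact learnable in polynomial time under $Z_a$ for every fixed $a>1$.*

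**Proof** Choose an integer $c$ with $a_2c\ge a_1+1+2\log C$. Suppose that the shortest counterexample to $h$ has length $\ell$. Then $D(h\oplus f)\ge2^{-a_1\ell}/C$, while the points of length greater than $c(\ell+1)$ have total probability at most $C2^{-a_2c(\ell+1)}$. So a random counterexample is longer than $c(\ell+1)$ with probability at most $1/2$.

Let $\tau$ bound the number of queries made by the algorithm of Theorem 3 with failure probability $\delta/2$. Repeat each query $\lceil\log(2\tau/\delta)\rceil$ times and use the shortest answer. Except with probability $\delta/2$, this simulates a $c$-short teacher. $\square$

The same conclusion for any $a\in[0,1]$ would give a polynomial-time PAC algorithm for DNF from uniform random examples. To see this, take a target $f$ on $n$ variables and consider $x_{n+1}\wedge f$ under $Z_a$. The set $X_{n+1}$ has probability at least $1/(2n+4)$, the distribution is uniform on it up to a factor of 2, and all other points are negative. So rejection sampling turns uniform examples of $f$ into examples of $x_{n+1}\wedge f$ under $Z_a$. The simulation of PExact by PAC [11, Theorem 1], run with error $\epsilon/(4n+8)$, then gives uniform error at most $\epsilon$ for $f$.

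## 4 Uniform Counterexamples

In this section $f$ is an $s$-term DNF, counterexamples are uniformly random, and membership queries are available. The algorithm works in phases, and each phase halves the error bound. We begin with the analog of Example 1: a hypothesis with error $\epsilon$ lets the teacher find events of probability about $\epsilon$.

**Lemma 5** *Suppose that $\mathrm{err}(h)\le\epsilon$, where $\epsilon\ge2^{-n}$. Let $\Psi$ be a circuit, with any number of inputs, that accepts at least an $\epsilon/M$ fraction of its inputs, where $M\ge1$. With two equivalence queries and polynomial computation, one can find an input accepted by $\Psi$ with probability at least $1/(40M^2)$.*

**Proof** Choose a uniformly random affine map $\sigma$ over $\mathbb F_2$ from $\{0,1\}^n$ to the input space of $\Psi$, and let $A=\{x:\Psi(\sigma(x))=1\}$. The mean of $|A|$ is some $\nu\ge2^n\epsilon/M\ge1/M$. The values of $\sigma$ are pairwise independent, so $\mathbf E|A|^2\le\nu^2+\nu$. By the Paley–Zygmund inequality, $|A|\ge\nu/2$ with probability at least $\nu/(4\nu+4)\ge1/(8M)$. Assume this, so that $\mu(A)\ge\epsilon/(2M)$.

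Query $h$ and $h\oplus A$. If $h$ is wrong on at least half of $A$, the first query returns a point of $A$ with probability at least $1/(4M)$. Otherwise, the counterexamples to $h\oplus A$ have measure at least $\epsilon/(4M)$ inside $A$ and at most $\epsilon$ outside it. The second query then returns a point of $A$ with probability at least $1/(5M)$. Applying $\sigma$ to that point gives an accepted input. $\square$

We now fix the parameters for the rest of the section. Let $N$ be the maximum of $n+s$ and a sufficiently large absolute constant, and put
$$\lambda=\lceil\log N\rceil,\quad w=\lambda^4,\quad p=\frac1{10w},\quad d=\lceil2\log2s\rceil,\quad\beta=(2s)^{-45},\quad R=\Big\lceil\frac{n+1}{\beta}\Big\rceil.$$
We write $\Gamma$ for any quantity of the form $N^{O(1)}s^{O(\log\lambda)}$. Note that $d\le w$ and $w^d\le\Gamma$. A probability is *negligible* if it is $N^{-\omega(1)}$.

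A *$p$-random* set contains each element of $[n]$ independently with probability $p$. Let $\mathrm{depth}_g(x,J)$ be the decision tree depth of $g$ after the variables outside $J$ are fixed as in $x$. Call $x$ *regular* if, for every $I\subseteq[n]$ with $|I|\le d$, a $p$-random $J$ satisfies
$$\Pr_J[\mathrm{depth}_f(x,J\cup I)\ge2w]\le2^{-w/4}.$$

We use Håstad's switching lemma [18] in the form given in [26, Section 4.4]. If $g$ is a DNF whose terms have at most $w$ literals, $x$ is uniform, and $J$ is $p$-random, then $\Pr[\mathrm{depth}_g(x,J)\ge t]\le(5pw)^t$.

**Lemma 6** *(a) Let $g$ be a DNF with $s'$ terms. The points $x$ that have at least $10w^2$ indices $i$ with $g(x^{\oplus i})\ne g(x)$ have measure at most $2(s'+1)(2/3)^w$.*

*(b) The points that are not regular have measure at most $2^{-w/4}$.*

**Proof** A term with more than $w$ literals escapes being falsified by the restriction with probability at most $((1+p)/2)^w\le(2/3)^w$. Applying the switching lemma to the remaining terms gives, for every $s'$-term DNF $g$,
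$$\Pr_{x,J}[\mathrm{depth}_g(x,J)\ge w]\le(s'+1)(2/3)^w. \tag{3}$$

If $x$ has $10w^2$ sensitive indices, then $J$ contains at least $w$ of them with probability at least $1/2$. In that case $\mathrm{depth}_g(x,J)\ge w$. Part (a) follows from (3).

For (b), fix $I$. A decision tree may read the variables of $I$ first. So $\mathrm{depth}_f(x,J\cup I)\ge2w$ implies that some assignment to $I$ leaves a function of depth at least $w$. By (3), this has probability at most $2^d(s+1)(2/3)^w$. Markov's inequality and a union bound over $I$ now bound the measure of the irregular points by
$$(n+1)^d\,2^d(s+1)(2/3)^w\,2^{w/4}\le2^{O(\lambda^2)-w/3}\le2^{-w/4}.\qquad\square$$

The next lemma is the main step. It finds a term that covers a noticeable part of the positive points not yet covered, even when those points are exponentially rare. The proof generates such a term by a random experiment that does not consult $f$ and that succeeds with probability at least $\epsilon/\Gamma$, so that Lemma 5 applies.

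Several ingredients have precedents. Finding most of a term from sensitive coordinates goes back to Blum and Rudich [6]. Intersecting positive examples to obtain candidate terms is used in [14]. Mansour [24] used the switching lemma to obtain a $\log\log$ exponent, and Blanc *et al.* [5] obtain one by making logarithmically many choices from polylogarithmic lists.

**Lemma 7** *Let $0\le k\le n$ and $\epsilon=2^{-k}$. Suppose that we are given*

- *a circuit $h$ of size $N^{O(1)}$ with $\mathrm{err}(h)\le\epsilon$;*
- *a DNF $g$ with at most $R$ terms; and*
- *a list $S^-$ of at most $2nR+N$ negative points of $f$, all of which are regular if $k\le\lambda^3$.*

*Let $P=f\wedge\neg g$. There is a procedure that runs in time $\Gamma$ and outputs either nothing or a term rejecting all of $S^-$. If $\mu(P)\ge\epsilon/(80(n+1))$, then except with negligible probability it outputs a term that accepts at least a $\beta$ fraction of $P$.*

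**Proof** The time bound and the rejection of $S^-$ will hold by construction, so we analyze the procedure under the assumption on $\mu(P)$.

*Sampling from $P$.* The counterexamples to $h\wedge g$ are the points of $P$ together with those counterexamples to $h$ that satisfy $g$. So a query on $h\wedge g$ returns a point of $P$ with probability at least $1/(81N)$. We recognize such a point by evaluating $g$, and it is uniform in $P$. The procedure gives up if $N^2$ consecutive attempts fail. Membership in $P$ can be tested with one membership query.

For the analysis, fix a term $T$ of $f$ that accepts at least a $1/s$ fraction of $P$. Put $K=k+3\lambda$, so that $\mu(T\cap P)\ge2^{-K}$. Then $T$ has at most $K$ literals. Also, the uniform distribution on $T\cap P$ has entropy at least $n-K$. A bit that takes one value with probability above $2/3$ has entropy below $1-1/13$. By subadditivity of entropy, at most $13K$ literals have probability above $2/3$ on $T\cap P$.

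The procedure first draws a list $S^+$ from $P$, whose length is the least power of two that is at least $N^2/\beta^2$. Except with negligible probability, the frequency of every term on $S^+$ is within $\beta$ of its probability on $P$. Assume this. Let $S_T$ be the sublist of points that satisfy $T$. Since $\beta\le1/(100s)$,
$$|S_T|\ge\frac{|S^+|}{2s},\quad\text{and at most }13K\text{ literals have frequency above }\tfrac34\text{ on }S_T. \tag{4}$$

The procedure then repeats the trial of Figure 3. Any term that a trial outputs has frequency at least $2\beta$ on $S^+$, and so accepts at least a $\beta$ fraction of $P$. Each trial takes polynomial time. It therefore suffices to show that a trial produces an output with probability at least $1/\Gamma$, since then $N\Gamma$ trials are enough.

---

**Input:** $k$, $h$, $g$, and the lists $S^-$ and $S^+$.

**Output:** A term $B$, or nothing.

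1. If $k>\lambda^3$, let $V=[n]$, let $\Lambda(x)=\emptyset$ for all $x\in S^-$, and go to line 4.
2. Draw $r=\lceil2\log4K\rceil$ points from $P$. Let $V$ be the set of all $i$ such that $y^{\oplus i}\notin P$ for at least one of these points $y$.
3. Draw a $p$-random $J$. For each $x\in S^-$, start with $\Lambda(x)=\emptyset$ and repeat the following.
   - Ask membership queries on $N^3$ points, each obtained from $x$ by assigning $J\setminus(V\cup\Lambda(x))$ at random. If none is positive, $\Lambda(x)$ is complete.
   - Otherwise take a positive one, $z$. While some bit on which $z$ differs from $x$ can be flipped with $z$ remaining positive, flip it. Add to $\Lambda(x)$ the indices on which $z$ and $x$ still differ.
4. Let $t=\lceil K/(4\log2s)\rceil+3\lceil\log(2|V|+2)\rceil$. Build a circuit $\Psi$ that uses its input as the random bits for the following experiment.
   - (a) Choose $t$ points of $S^+$ independently and uniformly. Mark each variable independently with probability $3/4$.
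   - (b) Let $B$ be the conjunction of those literals on marked variables of $V$ that are true on all $t$ points.
   - (c) Repeat $d$ times: if $B$ accepts a point of $S^-$, take the first such point $x$, choose a random $i\in\Lambda(x)$, and add to $B$ the literal on variable $i$ that $x$ violates.
   - (d) Accept if $B$ rejects all of $S^-$ and has frequency at least $2\beta$ on $S^+$.
5. Apply Lemma 5 to $h$ and $\Psi$. If an accepted input is found, output its term $B$.

Figure 3: One trial of the search for a term. In line 4(c), the index is chosen using $\lceil\log|\Lambda(x)|\rceil$ bits, and $\Psi$ rejects if the list is empty or the index is out of range.

---

Let $I$ be the set of variables of $T$ outside $V$. Call the outcome of lines 1–3 *good* if the following three conditions hold.

- (i) $|I|\le d$, and $|V|\le w^3$ if $k\le\lambda^3$.
- (ii) $|\Lambda(x)|\le4w^2$ for every $x\in S^-$.
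- (iii) Whenever $x\in S^-$ satisfies all the literals of $T$ on $V$, the list $\Lambda(x)$ contains the variable of some literal of $T$ that $x$ violates.

If $k>\lambda^3$, then $I$ is empty and the outcome is always good. Condition (iii) is vacuous in this case, because no negative point satisfies $T$. We now show that for $k\le\lambda^3$ the outcome is good with probability at least $1/\Gamma$.

*Line 2 finds all but $d$ variables of $T$.* Build a subterm $T_0$ of $T$, starting from the empty term. While some literal of $T$ has probability at most $2/3$ on $P\cap T_0$, add it to $T_0$. Each addition multiplies $|P\cap T_0|$ by at most $2/3$, and $P\cap T_0$ always contains $P\cap T$. So $T_0$ ends with at most $\log_{3/2}s\le d$ literals.

Let $\ell$ be any other literal of $T$, on variable $i$. It holds on more than $2/3$ of $P\cap T_0$ and fails on less than $1/3$. Flipping bit $i$ is injective and preserves $T_0$. Hence more than $1/3$ of the points $y\in P\cap T_0$ have $y^{\oplus i}\notin P$.

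All $r$ points drawn at line 2 satisfy $T_0$ with probability at least $s^{-r}$, and $r=O(\log\lambda)$. Condition on this event, so that the points are independent and uniform in $P\cap T_0$. Each variable of $T$ outside $T_0$ is then missed by $V$ with probability at most $(2/3)^r\le1/(4K)$.

Moreover, if $y\in P$ and $y^{\oplus i}\notin P$, then $i$ is sensitive at $y$ for $f$ or for $g$. Since $\mu(P\cap T_0)\ge2^{-K}$ and $K=O(\lambda^3)$, Lemma 6(a) shows that, except with negligible probability, each of the $r$ points contributes at most $20w^2$ indices to $V$. In that case $|V|\le20w^2r\le w^3$. So (i) holds with probability at least $s^{-r}/2$.

*Line 3 finds short lists for the other variables.* Fix $V$ satisfying (i). We have $I\subseteq J$ with probability at least $p^d\ge1/\Gamma$. Conditioned on this, $J$ is distributed as the union of $I$ with a $p$-random set. By regularity, except with negligible conditional probability, $\mathrm{depth}_f(x,J)<2w$ for all $x\in S^-$.

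The blocks added to $\Lambda(x)$ are nonempty disjoint subsets of $J$, and flipping any one of them changes $f(x)$. So the path of $x$ in an optimal decision tree meets every block, and there are fewer than $2w$ blocks. Every index in a block is sensitive at the corresponding final point $z$, so each block has size less than $2w$. This proves (ii).

For (iii), suppose that $x\in S^-$ satisfies the literals of $T$ on $V$. Then $x$ violates $T$ only on variables of $I$, and $I\subseteq J\setminus V$. Suppose that $\Lambda(x)$ does not yet contain a violated variable. Then all the violated variables are assigned at random in the next round, and at most $d$ variables of $T$ are assigned at random in all. Each queried point thus satisfies $T$ with probability at least $2^{-d}\ge1/(8N^2)$. So the list is declared complete in that round with probability at most $e^{-N/8}$. There are at most $n+1$ rounds for each $x$, so (iii) fails with negligible probability.

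*Given a good outcome, $\Psi$ accepts with probability at least $\epsilon/\Gamma$.* By (4), with probability at least $(2s)^{-t}(3/4)^K$, all $t$ chosen points lie in $S_T$ and all variables of $T$ are marked. Condition on this event. The term $B_0$ formed at line 4(b) then contains every literal of $T$ on $V$.

We claim that $B_0$ still accepts many points of $S_T$. Let $y$ be one more uniform point of $S_T$. Let $Z$ count the literals on $V$ that are true on the $t$ chosen points and false on $y$. If $q_\ell$ is the frequency of the literal $\ell$ on $S_T$, then
$$\mathbf E Z=\sum_\ell q_\ell^{\,t}(1-q_\ell)\le2|V|(3/4)^t+\frac{13K}{et}\le1+\frac{52}{e}\log2s\le21\log2s.$$
Here we used (4) and the inequality $q^t(1-q)\le1/(et)$.

The literals counted by $Z$ are on distinct variables, none of which belongs to $T$. The point $y$ satisfies $B_0$ exactly when all of these variables are unmarked. By convexity,
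$$\Pr[B_0(y)=1]=\mathbf E\,4^{-Z}\ge(2s)^{-42}.$$
So with probability at least $(2s)^{-42}/2$, the term $B_0$ accepts at least a $(2s)^{-42}/2$ fraction of $S_T$. In that case, $B_0\wedge T$ has frequency at least $(2s)^{-43}/2\ge2\beta$ on $S^+$.

Now consider line 4(c). Any $x\in S^-$ accepted by $B$ satisfies the literals of $T$ on $V$. By (ii) and (iii), the step adds a new literal of $T$, on a variable of $I$, with probability at least $1/(8w^2)$. After $|I|$ such additions $B$ would imply $T$ and so reject every negative point. Hence, with probability at least $(8w^2)^{-|I|}$, only literals of $T$ are added and the final $B$ rejects all of $S^-$. This $B$ accepts everything that $B_0\wedge T$ accepts, so $\Psi$ accepts.

We have $(2s)^t\le2^{K/4}(2s)^{O(\log(|V|+2))}$ and $(3/4)^K\ge2^{-K/2}$. Multiplying the probabilities gives
$$\Pr[\Psi\text{ accepts}]\ \ge\ 2^{-3K/4}\,(2s)^{-O(\log(|V|+2))}\,(8w^2)^{-|I|}.$$
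If $k\le\lambda^3$, then $|V|\le w^3$ and $|I|\le d$, so this is at least $\epsilon/\Gamma$. If $k>\lambda^3$, then $I$ is empty and the bound is $2^{-3k/4-O(\lambda^2)}\ge\epsilon$. In either case, Lemma 5 shows that line 5 succeeds with probability at least $1/\Gamma$. $\square$

Lemma 7 lets us build a DNF that misses very few positive points and is consistent with a sample of negative points. To remove its false positives we intersect several such formulas. This is the dual of the one-sided error reduction in [11, Theorem 9].

**Theorem 8** *With membership queries, $s$-term DNF over $n$ variables is PExact learnable under the uniform distribution in time*
$$\mathrm{poly}(n)\cdot s^{O(\log\log(n+s))}\cdot\log(2/\delta).$$
*All queries are circuits of size $\mathrm{poly}(n,s)$. The output is an AND of at most $n+1$ DNF formulas, each of size $\mathrm{poly}(n,s)$.*

**Proof** Start with the constant false hypothesis, and run the phase of Figure 4 for $k=0,1,\dots,n$. Each phase takes the output of the previous one as its input $h$.

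---

**Input:** A hypothesis $h$ with $\mathrm{err}(h)\le\epsilon=2^{-k}$.

**Output:** A hypothesis $G$ with $\mathrm{err}(G)\le\epsilon/2$, except with negligible probability.

1. $G\leftarrow$ **true**.
2. Repeat $n+1$ times:
   - (a) Test whether $\mathrm{err}(G)$ is small. If it is, output $G$ and end the phase.
   - (b) Draw a list $S^-$ of $2nR+N$ uniform points of $F=G\wedge\neg f$.
   - (c) Let $g\leftarrow$ **false**. Run the procedure of Lemma 7 a total of $R$ times, adding each term that it outputs to $g$.
   - (d) $G\leftarrow G\wedge g$.
3. Output $G$.

Figure 4: One phase of exact learning under the uniform distribution.

---

We first describe the test at line 2(a). If $k+2>n$, query $G$ and report "small" exactly when the answer is "yes". Otherwise let $A$ be a subcube of measure $\epsilon/4$. Query $G\oplus A$ a total of $N$ times, and report "small" if at most a quarter of the answers are counterexamples outside $A$. An answer lies outside $A$ with probability at least $1/2$ if $\mathrm{err}(G)\ge\epsilon/2$, and with probability at most $1/10$ if $\mathrm{err}(G)\le\epsilon/40$. So in both cases, except with negligible probability, "small" implies $\mathrm{err}(G)\le\epsilon/2$ and the opposite report implies $\mathrm{err}(G)>\epsilon/40$.

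We claim that after $i$ rounds of line 2, except with negligible probability,
$$\mu(f\wedge\neg G)\le\frac{i\,\epsilon}{80(n+1)}\qquad\text{and}\qquad\mu(G\wedge\neg f)\le2^{-i}. \tag{5}$$
This is clear for $i=0$. Assume it for $i$, and suppose that the next round gets past the test. Then $\mathrm{err}(G)>\epsilon/40$, while the false negatives of $G$ have measure at most $\epsilon/80$. So $\mu(F)>\epsilon/80$, and $F$ contains at least half of the counterexamples to $G$. Line 2(b) is therefore carried out by querying $G$ and keeping the counterexamples that satisfy $G$. If $k\le\lambda^3$, Lemma 6(b) shows that each point drawn is irregular with probability at most $80\cdot2^{\lambda^3-w/4}$, which is negligible. Thus Lemma 7 applies.

As long as $\mu(f\wedge\neg g)\ge\epsilon/(80(n+1))$, each call at line 2(c) multiplies this measure by at most $1-\beta$. Since $(1-\beta)^R<2^{-n}$, the measure ends below that threshold. This gives the first half of (5) for $i+1$.

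For the second half, $g$ rejects all of $S^-$ and is one of at most $4^{nR}$ formulas. A fixed formula that accepts more than half of $F$ rejects all of $S^-$ with probability at most $2^{-2nR-N}$. So except with probability $2^{-N}$, line 2(d) at least halves $\mu(F)$. This proves (5).

If line 3 is reached, (5) shows that $G$ has no false positives and that $\mathrm{err}(G)\le\epsilon/80$. So each phase meets its guarantee. After the last phase the error is below $2^{-n}$, and hence is zero.

A phase uses $h$ only to form queries, so the size of the hypothesis does not accumulate from one phase to the next. There are polynomially many calls to Lemma 7. The total time is therefore $\Gamma$, and the total failure probability is at most $1/2$. To obtain confidence $1-\delta$, make $\lceil\log(1/\delta)\rceil$ independent runs, cut each one off at the time bound, and check each result with an equivalence query. $\square$

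## 5 Further Work

Two questions are left open by these results.

- Can the $\log\log$ in the exponent of Theorem 8 be removed? It arises only in the phases with $k\le\lambda^3$. All later phases run in polynomial time and use no membership queries. So it would suffice to reach error $2^{-\lambda^3}$ in polynomial time.
- Is the dependence on $c$ in Theorem 3 optimal? Every teacher is $n$-short, so a bound of $\mathrm{poly}(n)\cdot s^{\mathrm{polylog}(c)}$ would give quasipolynomial-time learning of DNF in the Exact model itself.
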